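# When Pass@$k$ Crossovers Cannot Be Trained Away: A Computational Dichotomy for RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) raises pass@1, yet the base model often overtakes the trained model at large sampling budgets $k$. Existing explanations concern particular update rules or restricted policy classes, so they leave open whether a better algorithm would remove this crossover. We answer the worst-case question in the linear autoregressive model with a margin, where a perfect policy exists. With unlimited computation, verifier feedback raises pass@1 with vanishing loss at every $k$. Supervised fine-tuning does the same in polynomial time. Under the learning with errors assumption, no polynomial-time RLVR algorithm can. On an explicit family of one-token tasks, every efficiently trained policy is asymptotically no better, at all budgets at once, than a fixed mixture of the base model and one answer.

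We determine the cost exactly. Closing a fraction $\lambda$ of the reachable pass@1 gap costs $\lambda(1-\lambda)^{1/\lambda-1}$ times the mass of unreached prompts, and mixing with the base model achieves this on every task. The hardness assumption cannot be dropped. If an efficient algorithm improves this constant by any fixed amount, at any one $\lambda$, then an efficient algorithm removes the crossover altogether. This happens if and only if intersections of small-weight halfspaces, a class that captures DNF learning, are learnable in polynomial time.

## 1 Introduction

Is the pass@$k$ crossover a flaw in current RLVR algorithms, or is it a cost of learning from a verifier at all? Yue et al. (2025) observed that RLVR models lead their base models at $k=1$ and trail them at large $k$. Yang (2026) certified such crossovers statistically and traced them to the 2%–3% of prompts that become locked onto a wrong answer, often the base model's most common error. In that study's controlled runs, the measured curves of all four GRPO arms fell behind the base, while supervised fine-tuning (SFT) stayed ahead. The study ends by asking which properties of prompts and of training produce the locked minority.

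There is a natural remedy. A learner does not have to solve a hard prompt to avoid harming it. It only has to recognize that its preferred answer is wrong there and hand the prompt back to the base model. Finding a rare correct answer takes many rollouts, but refuting a wrong one takes a single verifier call. We show that this remedy is statistically sound, that it can be computationally infeasible, and that no other efficient method can take its place.

The difficulty comes from the form of the feedback. Given correct responses, fitting a linear policy is a linear feasibility problem. The prompts on which a fixed answer is correct, however, form an *intersection* of halfspaces, and a rejection does not say which halfspace was violated. A learner can therefore reach the best possible pass@1 while remaining unable to tell where it is wrong. Table 1 shows the resulting separation.

**Table 1: Four policies on the same tasks** (Theorem 2, up to vanishing errors). A fraction $\delta$ of the prompts is hard, the base model solves the others with probability $b$, and $\Phi(\lambda)=\lambda(1-\lambda)^{1/\lambda-1}$.

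| Policy | pass@1 | Largest pass@$k$ loss |
|---|---|---|
| Base model | $(1-\delta)b$ | $0$ |
| RLVR, $N$ calls, polynomial time | $(1-\delta)\{b+\lambda(1-b)\}$ | at least $\delta\Phi(\lambda)$, and this is attained |
| RLVR, $N$ calls, unlimited time | $1-\delta$ | $0$ |
| SFT, $N$ demonstrations, polynomial time | $1$ | $0$ |

**Summary of contributions.**

1. **Verifier feedback suffices (§2).** With unlimited time, RLVR can shift the whole base curve left by $K$ samples. In polynomial time, mixing with the base model limits the loss to $\Phi(\lambda)$ times the unreached mass (Theorem 1).
2. **No efficient learner beats mixing (§3).** The lower bound covers every architecture, objective, regularizer and exploration rule. It fixes the depth of the crossover exactly and its location up to a small factor (Theorem 2). An exact area law holds for hard tails of any shape (Theorem 3).
3. **The cost is all or nothing (§4).** The optimal polynomial-time price is either $\Phi$ or zero, and a classical learning problem decides which (Theorem 4).

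## 2 Verifier Feedback Suffices to Avoid the Crossover

A *task* consists of:

- a prompt distribution $\mu$;
- a vocabulary of $V\ge2$ tokens and a response length $H$;
- one correct response $y^\star(x)$ for each prompt;
- a base policy $\pi_0$;
- features $\phi(x,y_{\le h})\in\mathbb Q^d$ of norm at most one.

As in Mousavi-Hosseini and Erdogdu (2026), the task has *margin* $\gamma$ if some $w^\star$ with $\|w^\star\|\le1$ satisfies

$$
\big\langle w^\star,\ \phi(x,y^\star_{\le h})-\phi(x,y^\star_{<h},u)\big\rangle\ge\gamma \tag{1}
$$

for every prompt in the support of $\mu$, every position $h$, and every token $u\ne y^\star_h$.

A *learner* receives $\gamma$ and circuits that compute $\phi$ and sample $\pi_0$. It may draw prompts from $\mu$. A *call* submits any response to a drawn prompt and returns whether that response is correct. The learner outputs a randomized circuit $\pi$, which need not be a linear policy. Limits on time and calls are enforced on every run, and writing down $\pi$ counts toward time. The *size* of a task is $V+H+d$ plus the size of its circuits. Fixed parameters are rational, and circuits may draw uniform integers from a range.

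For a fresh prompt $x$, put $P=\pi_0(y^\star(x)\mid x)$ and $Q=\pi(y^\star(x)\mid x)$. In the notation of Yang (2026),

$$
G_0(k)=\mathbb E_x(1-P)^k,\qquad G_1(k)=\mathbb E_x(1-Q)^k,\qquad D(k)=G_0(k)-G_1(k).
$$

Thus $D(k)$ is the pass@$k$ of the trained policy minus that of the base. It is random through the training run.

For a budget $K$, we call $G_0(1)-G_0(K)$ the *reachable gap* and $G_0(K)$ the *unreached mass*. Define

$$
\Phi(\lambda)=\sup_{s\ge0}\big\{e^{-(1-\lambda)s}-e^{-s}\big\}=\lambda(1-\lambda)^{1/\lambda-1}. \tag{2}
$$

For $0<\lambda<1$ the supremum is attained at $s_\lambda=\lambda^{-1}\log\frac1{1-\lambda}$. We have $\Phi(\lambda)\ge\lambda/e$, $\Phi(1/2)=1/4$ and $\Phi(1)=1$.

**Theorem 1 (Mixing, gating and SFT).** *Let $K\ge1$, $\varepsilon\in(0,1/2]$ and $B=\lceil4/\gamma^2\rceil$. The following hold on every task with margin $\gamma$. In each part, $\hat\varepsilon\ge0$ depends on the run, does not depend on $k$, and has mean at most $3\varepsilon$.*

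*(i) **Mixing.** In polynomial time and with $K\lceil B/\varepsilon\rceil$ calls, a learner finds a deterministic decoder $\hat y$ with the following property. For $\lambda\in(0,1]$, the policy that returns $\hat y(x)$ with probability $\lambda$, and otherwise samples $\pi_0$, satisfies*

$$
D(1)\ge\lambda\{G_0(1)-G_0(K)\}-\hat\varepsilon,\qquad \sup_{k\ge1}\{-D(k)\}\le\Phi(\lambda)\,G_0(K)+2\hat\varepsilon .
$$

*Moreover, $-D(k)\le\hat\varepsilon$ for $k\le K$, and for $\lambda<1$,*

$$
\sum_{k\ge1}\frac{\{-D(k)\}_+}{k}\le\{G_0(K)+\hat\varepsilon\}\log\frac1{1-\lambda}.
$$

*(ii) **Gating.** With $O\big((B/\varepsilon)\log(BHV/\varepsilon)\big)$ further calls and unlimited time, a learner finds a policy with*

$$
G_1(k)\le G_0(k+K)+\hat\varepsilon\qquad\text{for all }k\ge1. \tag{3}
$$

*Sampling from this policy takes two linear decodings and at most one draw from $\pi_0$.*

*(iii) **SFT.** From $\lceil B/\varepsilon\rceil$ demonstrations $(x,y^\star(x))$, a polynomial-time algorithm finds a policy with $G_1(k)\le\hat\varepsilon$ for all $k$.*

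Part (ii) closes the entire reachable gap and loses at most $\hat\varepsilon$ at any budget, including budgets far larger than the number of training rollouts. The policy answers when its two decoders agree and defers to the base model otherwise. It is cheap to run, and only the search for the second decoder is slow. Hence neither a lack of information nor the cost of representing the policy forces a crossover. All proofs are in Appendix A.

## 3 The Crossover Is Computational: No Efficient Learner Beats Mixing

### 3.1 Trap Tasks

A *source* consists of vectors $a_1,\dots,a_m\in\mathbb Z^n$ and two distributions $\nu_0,\nu_1$ on vectors $c\in\{0,1\}^n$ with $c_1=1$. We require

$$
\max_j\langle a_j,c\rangle\le0\ \text{ under }\nu_0,\qquad \max_j\langle a_j,c\rangle\ge1\ \text{ under }\nu_1 .
$$

Let $A$ and $R$ be integer bounds on $\|a_j\|$ and $\|c\|$.

Take $T$ sources with common parameters $(n,m,A,R)$, indexed by *types* $t$. Fix $b,\delta\in(0,1)$ and an integer $v\ge\max(m,2)$. Put $M=v^H$ and $p=(1-b)/M$. The *trap task* is defined as follows.

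- **Tokens.** The vocabulary contains a symbol $\bot$ and the elements of $\mathbb Z_v$. Any further tokens are never correct.
- **Secrets.** The vectors $z_1,\dots,z_T$ are independent and uniform on $\mathbb Z_v^H$.
- **Prompts.** A prompt is a pair $(t,c)$ with $t$ uniform. With probability $1-\delta$ it is *ordinary* and $c\sim\nu_{t,0}$. Otherwise it is a *trap* and $c\sim\nu_{t,1}$.
- **Answers.** The correct response to an ordinary prompt is $\bot^H$. The correct response to a trap is $z_t+(J_t(c),0,\dots,0)$, where $j=J_t(c)$ maximizes $(m+1)\langle a_{t,j},c\rangle+j$.
- **Base policy.** On every prompt, $\pi_0$ gives probability $b$ to $\bot^H$ and probability $p$ to each element of $\mathbb Z_v^H$.

Appendix A.2 gives features that depend on neither the $a_{t,j}$ nor the $z_t$, and under which the margin is

$$
\gamma=(T\Gamma)^{-1/2},\qquad \Gamma=R^2(m+1)^3(A+1)^2+2H. \tag{4}
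$$

For $H=1$, this is multiclass linear classification, and $\pi_0$ is itself a softmax policy in these features.

For $\lambda\in[-b/(1-b),1]$, let $\pi_\lambda=\lambda\mathbf 1_{\bot^H}+(1-\lambda)\pi_0$. This policy ignores the prompt. Its failure curve is

$$
C_\lambda(k)=(1-\delta)\{(1-\lambda)(1-b)\}^k+\delta\{1-(1-\lambda)p\}^k ,
$$

and $G_0=C_0$.

For a trained policy, let $\rho_{t,i}$ be the probability that it answers anything other than $\bot^H$ on $(t,c)$ with $c\sim\nu_{t,i}$. Let $\rho_i$ be the average over $t$. Call a type *opened* if the verifier accepted a response to one of its traps during training.

**Proposition 1 (Beating the mixture requires recognizing traps).** *Fix the sources, and let $\zeta\in(0,1/2]$ satisfy $N\le\zeta^2MT$ and $T\ge\zeta^{-4}$. Consider any learner with at most $N$ calls and no time limit.*

*(i) The expected number of opened types is at most $2N/M$.*

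*(ii) There are run-dependent $\hat\lambda\in[-b/(1-b),1]$ and $\Delta\ge0$, with $\mathbb E\Delta\le7\zeta+\mathbb E|\rho_1-\rho_0|$, such that*

$$
G_1(k)\ge C_{\hat\lambda}(k)-4\Delta\quad\text{for all }k\ge1,\qquad G_1(1)\le C_{\hat\lambda}(1)+1/M .
$$

Evaluating part (ii) at $k=1$ and at $k=\lceil s/p\rceil$, for fixed $s>0$, gives

$$
\begin{aligned}
D(1)&\le\hat\lambda(1-\delta)(1-b)+4\Delta+1/M,\\
-D(\lceil s/p\rceil)&\ge\delta\big\{e^{-(1-\hat\lambda)s}-e^{-s}\big\}-4\Delta-o_M(1).
\end{aligned} \tag{5}
$$

Here $o_M(1)$ tends to zero as $M\to\infty$, at a rate that depends only on $b$ and $s$.

### 3.2 The Exact Depth of the Crossover

We use the decisional learning with errors assumption of Regev (2009), with the noise truncated.

**Assumption (LWE).** There are a polynomially bounded modulus $q=q(\ell)\ge4$ and an efficiently samplable noise law on the integers in $[-q/8,q/8]$ with the following property. Fix a uniform key $\mathbf s\in\mathbb Z_q^\ell$, and form independent samples $(\mathbf u,\langle\mathbf u,\mathbf s\rangle+\text{noise}\bmod q)$ with $\mathbf u$ uniform. Circuits of size $\mathrm{poly}(\ell)$ distinguish these from uniform samples with advantage $o(1)$. *Subexponential LWE* asserts the same for circuits of size $2^{\ell^{\theta_0}}$, for some $\theta_0>0$.

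Below, $o_P(1)$ denotes a quantity that tends to zero in probability, over the task and the run, as $N\to\infty$.

**Theorem 2 (Every efficient gain produces a crossover).** *Assume LWE. Fix $b,\delta,\theta\in(0,1)$, put $\Lambda=N^\theta$, and let $M=M_N$ be integers with $\Lambda\le M\le N$. For large $N$ there are random one-token trap tasks of size $\mathrm{poly}(N)$, with parameters $b,\delta,M$ and a margin satisfying*

$$
N\gamma^2\le M\le\Lambda N\gamma^2,
$$

*on which the following hold.*

*(i) For every learner with at most $N$ calls and $\mathrm{poly}(N)$ time, $|\rho_1-\rho_0|=o_P(1)$. There is a run-dependent $\hat\lambda$ such that*

$$
\text{pass@}k(\pi)\le\text{pass@}k(\pi_{\hat\lambda})+o_P(1)\qquad\text{uniformly in }k\ge1,
$$

*with equality up to $o_P(1)$ at $k=1$.*

*(ii) For every such learner and every fixed $\lambda\in(0,1)$,*

$$
D(1)\ge\lambda\{G_0(1)-\delta\}\quad\Longrightarrow\quad -D\Big(\Big\lceil\frac{s_\lambda M}{1-b}\Big\rceil\Big)\ge\delta\,\Phi(\lambda)-o_P(1).
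$$

*(iii) No learner with $N$ calls has pass@1 above $1-\delta+o_P(1)$. With $N$ calls and unlimited time, the learner of Theorem 1(ii) attains this value and has $\inf_kD(k)\ge-o_P(1)$. With $N$ demonstrations, polynomial-time SFT has pass@1 equal to $1-o_P(1)$.*

*Under subexponential LWE, the same holds with $\Lambda=(\log N)^C$ for a constant $C$.*

On these tasks Theorem 1(i) applies within $N$ calls and with $G_0(K)\to\delta$, so the depth $\delta\Phi(\lambda)$ is exact. The location is nearly exact. Mixing postpones any fixed loss until $k$ is of order $N\gamma^2$, and Theorem 2 forces the loss by order $\Lambda N\gamma^2$. This scale is the number of training rollouts per effective parameter, and it can be as small as a power of $\log N$.

The trained policy gives the base model's modal answer as often on traps, where it is wrong, as on ordinary prompts, where it is right. Each halving of the error on the majority therefore doubles the sampling budget needed on the minority. As $\lambda\to1$, the minority locks onto that answer.

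A classifier's verdict can be encoded as a policy. So part (i) also shows that no efficiently trained probe, given the same number of calls, separates this minority from the other prompts.

### 3.3 An Area Law for Hard Tails of Any Shape

In Theorem 2 all hard prompts have the same difficulty. Spreading their difficulties makes the crossover shallower and wider, but it does not reduce the area on a logarithmic budget axis.

**Theorem 3 (Area law).** *Assume LWE and let $M$ be as in Theorem 2. Fix $\delta\in(0,1)$ and finitely supported laws $F$ on $(0,1)$ and $F'$ on $(0,\infty)$. There are random one-token tasks of size $\mathrm{poly}(N)$ on which $P$ has law $F$ on a fraction $1-\delta$ of the prompts, $MP$ converges in law to $F'$ on the rest, and Theorem 2(iii) holds.*

*For each $\lambda\in(0,1)$ and $\eta>0$, there is $r>1$ such that every learner with at most $N$ calls and $\mathrm{poly}(N)$ time satisfies, with probability $1-o(1)$,*

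$$
D(1)\ge\lambda\{G_0(1)-\delta\}\quad\Longrightarrow\quad\sum_{M/r\le k\le rM}\frac{-D(k)}{k}\ \ge\ \delta\log\frac1{1-\lambda}-\eta .
$$

This matches the area bound of Theorem 1(i) for every choice of $F$ and $F'$.

## 4 All or Nothing: Any Improvement over Mixing Removes the Crossover

Say that a learner has *price $\sigma\ge0$ at level $\lambda$* if, on every task and for every input $(K,\varepsilon)$, with probability at least $2/3$,

$$
D(1)\ge\lambda\{G_0(1)-G_0(K)\}-\varepsilon,\qquad\sup_{k\ge1}\{-D(k)\}\le\sigma\,G_0(K)+\varepsilon. \tag{6}
$$

Let $\sigma^\star(\lambda)$ be the infimum of the prices of learners whose time is polynomial in the task size, $1/\gamma$, $K$ and $1/\varepsilon$.

Let $\mathcal I$ be the class of intersections of $m$ halfspaces on $\{0,1\}^n$ whose weights and thresholds are integers of magnitude at most $W$. Call $\mathcal I$ *efficiently learnable* if it is PAC learnable under every distribution in time $\mathrm{poly}(n,m,W,1/\varepsilon)$, with arbitrary circuits as hypotheses.

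**Theorem 4 (Dichotomy).** *If $\mathcal I$ is efficiently learnable, then $\sigma^\star(\lambda)=0$ for all $\lambda\in(0,1]$, and (3) is attainable in polynomial time. Otherwise,*

$$
\sigma^\star(\lambda)=\lambda(1-\lambda)^{1/\lambda-1}\qquad\text{for all }\lambda\in(0,1].
$$

*Under LWE, the second case holds.*

The dichotomy itself is unconditional. A clause is a small-weight halfspace, so $\mathcal I$ contains all CNF formulas. Any efficient RLVR method with a better worst-case price than mixing would therefore learn DNF formulas in polynomial time, a problem posed by Valiant (1984). Conversely, proving that the price is positive requires proving that $\mathcal I$ is hard to learn.

## 5 Related Work

**Explanations of the crossover.** Liu (2026) proves that pass@1 gains force crossovers, under specialization and coverage conditions, when the policy is one mixture of strategies shared by all prompts. In that setting no available policy solves every prompt. Zhou (2026) derives a crossover from an assumed commitment rule and proposes anchoring risky prompts to the base model. He et al. (2026) show that group-relative updates can permanently lose jointly solvable training prompts, with a sharp margin threshold that depends on the update rule. Our lower bounds restrict neither the update rule nor the form of the output policy, so they also cover anchoring, entropy bonuses and pass@$k$ objectives.

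**Learning from outcome rewards.** Mousavi-Hosseini and Erdogdu (2026) determine the query complexity of pass@1 in this margin model up to logarithms, and attain it efficiently. Our decoder is a perceptron version of their best-of-$m$ procedure. Our results show that a computational gap appears once the rest of the pass@$k$ curve must be preserved. Hiding independent labels is a standard device in bandit lower bounds (Daniely and Helbertal, 2013). Beygelzimer et al. (2019) connect bandit multiclass learning to intersections of halfspaces, and prove that finding a consistent *linear* classifier is NP-hard.

**Computational barriers and borrowed tools.** The encoding of lattice decryption by quadratic thresholds is due to Klivans and Sherstov (2009). Joshi et al. (2025) and Rohatgi et al. (2025) prove hardness for autoregressive learning with hidden reasoning and with misspecification, respectively. Here responses are fully visible and the model is well specified. Gluch and Goldwasser (2025) separate detection from mitigation of adversarial inputs in generative tasks, which is close in spirit.

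We also use policy mixing (Kakade and Langford, 2002), the reject option (Chow, 1970), the perceptron bound with early updates (Novikoff, 1962; Collins and Roark, 2004), sample compression (Littlestone and Warmuth, 1986) and boosting (Schapire, 1990). The expansion of $\log P$ in pass@$k$ terms behind the area bound appears in Tajwar et al. (2026).

## 6 Conclusion

In a model where a perfect policy exists and optimal pass@1 is efficiently attainable, three statements hold.

1. Verifier feedback contains enough information to improve pass@1 with vanishing loss at every budget.
2. Under LWE, efficient learners cannot always use that information. They lock a minority of prompts onto the base model's modal error, while SFT does not.
3. Mixing with the base model is then worst-case optimal, and any efficient improvement on its price would eliminate the price.

A general guarantee against crossovers must therefore assume more than realizability. The proof of Theorem 1(ii) identifies a sufficient addition: that the set of prompts on which the decoder is correct can itself be learned.

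**Limitations.** The lower bounds are worst-case, and they do not establish that the crossovers measured on competition mathematics have this cause. They concern one policy sampled independently at every budget, which is what a pass@$k$ curve measures. A sampler that spends its first draw on $\hat y$ and the rest on the base model lies outside their scope, as do process rewards and calls on prompts written by the learner. The upper bounds assume a unique correct response.

## A Mathematical Proofs

### A.1 Proof of Theorem 1 (Mixing, Gating and SFT)

**The mistake bound.** Let $\hat y_w(x)$ be the response obtained by choosing, at each position, the token that maximizes $\langle w,\phi\rangle$. Ties are broken in a fixed order. If $y=\hat y_w(x)$ first differs from $y^\star(x)$ at position $h$, an *update* adds

$$
\phi(x,y_{<h},y^\star_h)-\phi(x,y_{\le h})
$$

to $w$. This vector has norm at most 2. Its inner product with $w$ is nonpositive, and by (1) its inner product with $w^\star$ is at least $\gamma$. After $j$ updates from $w=0$, we have $j\gamma\le\|w\|\le2\sqrt j$. So there are at most $B$ updates.

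**The decoder.** Run $\lceil B/\varepsilon\rceil$ rounds. In each, draw a prompt and verify $K$ base responses. If one is accepted, then $y^\star(x)$ is known, and we update if $\hat y_w(x)$ is wrong.

Let $\hat y$ be the decoder held at the start of a uniformly random round, and let $\mathcal E=\{x:\hat y(x)\ne y^\star(x)\}$. Put

$$
\hat\varepsilon_1=\mathbb E_x\big[\mathbf 1_{\mathcal E}\{1-(1-P)^K\}\big].
$$

This is the conditional probability of an update in that round, so $\mathbb E\hat\varepsilon_1\le\varepsilon$. It follows from the definition that

$$
\mu(\mathcal E)\le G_0(K)+\hat\varepsilon_1,\qquad\mathbb E_x[\mathbf 1_{\mathcal E}P]\le\hat\varepsilon_1. \tag{7}
$$

With demonstrations, every error triggers an update. Then $\mathbb E\,\mu(\mathcal E)\le\varepsilon$, which proves (iii).

**Proof of (i).** We have $D(1)=\lambda\{G_0(1)-\mu(\mathcal E)\}$, and (7) gives the first claim. Outside $\mathcal E$ we have $Q\ge P$, and on $\mathcal E$ we have $Q=(1-\lambda)P$. Hence

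$$
-D(k)\le\mathbb E_x[\mathbf 1_{\mathcal E}L_k(P)],\qquad L_k(P)=\{1-(1-\lambda)P\}^k-(1-P)^k\ge0 .
$$

Since $(1-P)e^P\ge1-P^2$, Bernoulli's inequality gives

$$
(1-P)^k\ge e^{-kP}(1-kP^2)\ge e^{-kP}-P .
$$

By (2), therefore, $L_k(P)\le\Phi(\lambda)+P$. For $k\le K$ we also have $L_k(P)\le1-(1-P)^K$. Finally, $\sum_kL_k(P)/k$ equals $\log\frac1{1-\lambda}$ when $P>0$ and equals zero when $P=0$. These three facts and (7) give the remaining claims with $\hat\varepsilon=\hat\varepsilon_1$.

**From a gate to (3).** Let a *gate* $g$ predict $\mathbf 1\{x\notin\mathcal E\}$ with error probability $\hat\varepsilon_2$. Return $\hat y(x)$ if $g(x)=1$, and sample $\pi_0$ otherwise. Then

$$
G_1(k)\le\hat\varepsilon_2+\mathbb E_x[\mathbf 1_{\mathcal E}(1-P)^k]\le G_0(k+K)+\hat\varepsilon_1+\hat\varepsilon_2, \tag{8}
$$

because $(1-P)^k-(1-P)^{k+K}\le1-(1-P)^K$.

**Learning the gate.** Draw fresh prompts $x_1,\dots,x_{n_2}$, and label each by verifying $\hat y(x_i)$.

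A *script* is a list of at most $B$ triples $(i,h,u)$. Starting from $w=0$, each triple computes $y=\hat y_w(x_i)$ and adds $\phi(x_i,y_{<h},u)-\phi(x_i,y_{\le h})$ to $w$. The final $w$ defines the gate $g(x)=\mathbf 1\{\hat y_w(x)=\hat y(x)\}$.

Some script agrees with all the labels. Indeed, updating with the true responses until every $x_i$ is decoded correctly produces one. The learner finds a consistent script by exhaustive search.

There are at most $(n_2HV+1)^B$ scripts, and the gate of a fixed script depends on at most $B$ sample prompts. Condition on those prompts. If the gate has error above $\varepsilon$, it agrees with all other labels with probability at most $(1-\varepsilon)^{n_2-B}$.

For $n_2=O((B/\varepsilon)\log(BHV/\varepsilon))$, the union bound over scripts is at most $\varepsilon$. Thus $\mathbb E\hat\varepsilon_2\le2\varepsilon$, and (8) proves (ii). $\square$

### A.2 The Margin (4) and Proof of Proposition 1

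**The margin.** At the first position use $\phi((t,c),y_1)=e_t\otimes e_{y_1}\otimes c/R$. Define a weight vector in blocks:

- block $(t,\bot)$ is $R(m+1)e_1$;
- block $(t,z_{t,1}+j)$ is $R\{(m+1)a_{t,j}+je_1\}$, for $j=1,\dots,m$;
- all other blocks are zero.

The tokens $z_{t,1}+j$ are distinct because $v\ge m$. The three kinds of block give the integer scores $m+1$, $(m+1)\langle a_{t,j},c\rangle+j$ and $0$.

On an ordinary prompt, every token other than $\bot$ scores at most $m$. On a trap, the best $j$ scores at least $m+2$, and different $j$ have different scores modulo $m+1$. In both cases the correct token wins by at least one.

At a position $h\ge2$, let $\phi$ be a separate unit coordinate indexed by $(t,h,\mathbf 1\{y_1=\bot\},y_h)$. Put weight one on $(t,h,1,\bot)$ and on $(t,h,0,z_{t,h})$. The correct token again wins by one. The total squared norm is at most $T\Gamma$, and rescaling gives (4).

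**Proof of (i).** Fix $t$. Condition on the prompt sequence, the learner's coins and all secrets except $z_t$. Consider the run in which every call on a trap of type $t$ is rejected. Each such call would be correct for at most one value of $z_t$. Let $j\le M$ be the number of distinct values tested in this run.

The real run follows this run until its first acceptance on a trap of type $t$. So it opens $t$ with probability $j/M$, and it reaches the test of the $i$th distinct value with probability at least $1-(i-1)/M$. Let $N_t$ be its number of calls on traps of type $t$. Then

$$
\mathbb EN_t\ge\sum_{i=1}^j\Big(1-\frac{i-1}M\Big)\ge\frac j2 .
$$

Thus $\Pr(t\text{ is opened})\le2\,\mathbb EN_t/M$. Remove the conditioning and sum over $t$, using $\sum_tN_t\le N$.

**Most secrets remain nearly uniform.** Now condition on the prompts, the learner's coins and all verifier answers. These determine the trained policy. Each answer constrains at most one secret, so the $z_t$ remain independent. If $t$ is unopened, $z_t$ is uniform on a set of at least $M-N_t$ values.

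Let $S_0$ be the set of unopened types with $N_t\le\zeta M$. At most $N/(\zeta M)\le\zeta T$ types have $N_t>\zeta M$. Together with (i), this gives

$$
\mathbb E\{1-|S_0|/T\}\le2\zeta^2+\zeta\le2\zeta .
$$

Put $U_t=M\,\mathbb E_{c\sim\nu_{t,1}}Q(t,c)$. For fixed $c$, distinct values of $z_t$ give distinct correct responses, none of which is $\bot^H$. So for $t\in S_0$ the conditional mean of $U_t$ is at most

$$
\frac{\rho_{t,1}}{1-\zeta}\le\rho_{t,1}+2\zeta\le2 .
$$

Let $S=\{t\in S_0:U_t\le1/\zeta\}$. Markov's inequality gives $\mathbb E|S_0\setminus S|\le2\zeta T$.

The quantity $\bar U=T^{-1}\sum_tU_t\mathbf 1\{t\in S\}$ is an average of conditionally independent variables in $[0,1/\zeta]$. Its conditional mean is at most $\rho_1+2\zeta$, and its conditional standard deviation is at most $1/(\zeta\sqrt T)\le\zeta$. Consequently

$$
\alpha=(\bar U-\rho_1)_++1-|S|/T\qquad\text{satisfies}\qquad\mathbb E\alpha\le7\zeta .
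$$

**Proof of (ii).** Apply Jensen's inequality within each type and then across types:

$$
\frac1T\sum_t\mathbb E_{c\sim\nu_{t,1}}(1-Q)^k\ \ge\ \frac1T\sum_t\Big(1-\frac{U_t\mathbf 1\{t\in S\}}M\Big)^k-\Big(1-\frac{|S|}T\Big)\ \ge\ \Big(1-\frac{\bar U}M\Big)^k-\alpha .
$$

On ordinary prompts, $1-Q$ has mean $\rho_0$. So for all $k$,

$$
G_1(k)\ge(1-\delta)\rho_0^k+\delta\big\{(1-\bar U/M)^k-\alpha\big\}. \tag{9}
$$

Put $\Delta=\alpha+|\rho_1-\rho_0|$, so that $\bar U\le\rho_0+\Delta$. We choose $\rho\in[\rho_0,1]$ as below and define $\hat\lambda$ by $\rho=(1-\hat\lambda)(1-b)$. Both derivative bounds use the inequality $kx(1-x)^{k-1}\le1$ on $[0,1]$.

- If $\Delta>1/4$, take $\rho=\rho_0$. The lower bound is then trivial.
- If $\Delta\le1/4$ and $\rho_0\le1/2$, take $\rho=\rho_0+\Delta$. The derivative of $u^k$ is at most 4 on $[0,3/4]$, so $\rho_0^k\ge\rho^k-4\Delta$.
- If $\Delta\le1/4$ and $\rho_0>1/2$, take $\rho=\rho_0$. The derivative of $(1-u/M)^k$ has magnitude at most 2 on $[1/2,5/4]$, so $(1-\bar U/M)^k\ge(1-\rho/M)^k-2\Delta$.

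In each case $G_1(k)\ge C_{\hat\lambda}(k)-4\Delta$. Finally,

$$
G_1(1)\le(1-\delta)\rho_0+\delta\le C_{\hat\lambda}(1)+1/M. \qquad\square
$$

### A.3 Proof of Theorem 2 (Every Efficient Gain Produces a Crossover)

**The source.** For a key $\mathbf s$ and a bit $i$, draw an LWE sample and add $i\lfloor q/2\rfloor$ to its last entry, modulo $q$. Write the result as $(\mathbf u,u_0)$. Let $c$ list the constant 1, the bits of $(\mathbf u,u_0)$ and their pairwise products. This defines $\nu_i$.

Using representatives in $\{0,\dots,q-1\}$, the integer $L=u_0-\langle\mathbf u,\mathbf s\rangle$ lies in $[-\ell q^2,q]$. Its residue modulo $q$ lies in $[q/4,3q/4]$ exactly when $i=1$.

For each integer $j\in[-\ell q^2,q]$ with such a residue, $1-(L-j)^2$ is an integer linear form in $c$. It equals 1 if $L=j$ and is at most 0 otherwise. These forms define a source whose parameters are polynomial in $\ell$ and can be chosen independently of $\mathbf s$. With $H=1$ and $\ell$ large, we therefore have $m\le\Gamma\le\ell^{C_0}$ for a constant $C_0$.

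**Parameters.** Set

$$
\ell=\lfloor\Lambda^{1/(C_0+4)}\rfloor,\qquad v=M,\qquad T=\lceil\ell N/M\rceil,\qquad\zeta=\ell^{-1/4},
$$

and give the $T$ types independent keys. Then $v\ge m$, $T\ge\zeta^{-4}$ and $N\le\zeta^4MT$. So Proposition 1 applies conditionally on the keys.

By (4), $M/(2\ell\Gamma)\le N\gamma^2\le M$. Hence

$$
M\le\Lambda N\gamma^2\qquad\text{and}\qquad N\gamma^2\ge\ell^3/2. \tag{10}
$$

For $\Lambda=N^\theta$, every polynomial in $N$ is bounded by a polynomial in $\ell$. In the subexponential case, choose $C$ so that $\ell\ge\log N$ and $\ell^{\theta_0}\ge\log^2N$. In both cases LWE holds against circuits of size $\mathrm{poly}(N)$.

**Efficient learners cannot recognize traps.** Choose a uniform type $\tau$ independently of the run. Then

$$
\big(\mathbb E|\rho_1-\rho_0|\big)^2\le\mathbb E(\rho_{\tau,1}-\rho_{\tau,0})^2 .
$$

In the *muted* run, the verifier rejects every response to a trap of type $\tau$. The muted and real runs coincide unless $\tau$ is opened. By Proposition 1(i), this has probability at most $2N/(MT)\le2/\ell$. It therefore suffices to bound the second moment in the muted run.

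We construct a distinguisher that receives either LWE samples or uniform samples.

1. It chooses $\tau$ and generates the keys and secrets of all other types.
2. For each prompt of type $\tau$, it draws the trap bit $i$ itself and adds $i\lfloor q/2\rfloor$ to the next challenge sample. Knowing these bits, it can answer every call of the muted run.
3. After training, it forms four fresh prompts of type $\tau$, with bits $1,0,1,0$, and runs the trained policy once on each. Let $I_1,\dots,I_4$ indicate answers other than $\bot$.
4. It outputs 1 with probability $\{1+(I_1-I_2)(I_3-I_4)\}/2$.

With LWE samples, the product in step 4 has mean $\mathbb E(\rho_{\tau,1}-\rho_{\tau,0})^2$, computed in the muted run. With uniform samples, the four prompts are independent and identically distributed given the policy, so the product has mean zero.

The distinguisher has size $\mathrm{poly}(N)$. Hence the second moment tends to zero, and $\mathbb E|\rho_1-\rho_0|\to0$.

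**Proof of (i) and (ii).** We now have $\mathbb E\Delta\to0$, so Proposition 1(ii) gives (i).

For (ii), note that $G_0(1)-\delta\to(1-\delta)(1-b)$. Under the hypothesis of (ii), the first line of (5) gives $\hat\lambda\ge\lambda-o_P(1)$. The second line, with $s=s_\lambda$, gives the conclusion.

**Proof of (iii).** Inequality (9) holds for every learner, and $\bar U\le1+\alpha$. At $k=1$ it gives $G_1(1)\ge\delta-o_P(1)$.

For the remaining claims, apply Theorem 1 with $K=\ell$ and $\varepsilon=1/\ell$. Since $\ell\ge\log N$ for large $N$, it uses $O(\ell^2/\gamma^2)$ calls or demonstrations. This is $o(N)$ by (10). Since $\ell p\to0$, we have $G_0(K)\to\delta$, and the claims follow. $\square$

### A.4 Proof of Theorem 3 (Area Law)

**The tasks.** List the atoms of $F\otimes F'$ as $(b_i,\beta_i)$, with masses $f_i$, and put

$$
\omega_i=\frac{f_i(1-b_i)}{\sum_jf_j(1-b_j)}.
$$

For each $i$, take an independent task from Appendix A.3, with the same $\ell$ and $T$, with parameter $b_i$, and with $v_i=\lceil(1-b_i)M/\beta_i\rceil$. Its traps have base success $p_i=(1-b_i)/v_i$, so $Mp_i\to\beta_i$.

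Combine these tasks on a common vocabulary, tag each prompt with $i$, and place their features in orthogonal blocks. Give component $i$ ordinary mass $(1-\delta)f_i$ and trap mass $\delta\omega_i$. The two difficulty laws are then as claimed.

The values of $\gamma^{-2}$ add over a constant number of components. Since $v_i\asymp M$, Proposition 1 applies to each component for large $N$. The proof of Theorem 2(iii) is therefore unchanged.

**The constraint from pass@1.** Simulating the other components turns an efficient learner for the combined task into an efficient learner for component $i$. By Appendix A.3, there are run-dependent $u_i\in[0,1/(1-b_i)]$ such that, uniformly in $k$,

$$
G_1(k)\ge\sum_i\Big[(1-\delta)f_i\{u_i(1-b_i)\}^k+\delta\omega_i(1-u_ip_i)^k\Big]-o_P(1).
$$

The sum equals $G_0(k)$ when every $u_i=1$. At $k=1$, the hypothesis $D(1)\ge\lambda\{G_0(1)-\delta\}$ thus gives

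$$
\sum_i\omega_iu_i\le1-\lambda+o_P(1). \tag{11}
$$

**The area.** For fixed $r$, Riemann approximation, which is uniform in the $u_i$, gives

$$
\sum_{M/r\le k\le rM}\frac{-D(k)}k\ge\delta\sum_i\omega_i\int_{1/r}^r\big(e^{-u_i\beta_is}-e^{-\beta_is}\big)\frac{ds}s-o_P(1).
$$

Replace $u_i$ by $u_i+\xi$ for a fixed $\xi>0$. This only lowers the integral. By Frullani's formula, the new integral tends to $-\log(u_i+\xi)$ as $r\to\infty$, uniformly over the compact range of $u_i$.

Jensen's inequality and (11) give

$$
-\sum_i\omega_i\log(u_i+\xi)\ge-\log(1-\lambda+\xi)-o_P(1).
$$

Choose $\xi$ small and then $r$ large. $\square$

### A.5 Proof of Theorem 4 (Dichotomy)

Theorem 1(i), run with a smaller $\varepsilon$, and Markov's inequality give $\sigma^\star\le\Phi$. It remains to prove two implications.

**If $\mathcal I$ is efficiently learnable, the price is zero.** Train $\hat y$ as in Appendix A.1. For each position $h$ and token $u$, define

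$$
\psi_{h,u}(x)=\phi(x,\hat y_{\le h})-\phi(x,\hat y_{<h},u).
$$

If $\hat y(x)$ is correct, every nonzero $\psi_{h,u}(x)$ has inner product at least $\gamma$ with $w^\star$. If it is wrong, take the first wrong position $h$ and $u=y^\star_h$. That inner product is at most $-\gamma$.

Let $L=\lceil8\sqrt d/\gamma\rceil$. Round $Lw^\star$ and $L\psi_{h,u}$ coordinatewise to integer vectors $\bar w$ and $\bar\psi_{h,u}$. After division by $L$, each rounding error has norm at most $\gamma/16$. Since $\|\psi_{h,u}\|\le2$ and $\gamma\le2$, the inner products change by at most $\gamma/4$. Hence

$$
\hat y(x)=y^\star(x)\iff\langle\bar w,\bar\psi_{h,u}(x)\rangle\ge0\ \text{ for all }h,u .
$$

Shift each entry of each $\bar\psi_{h,u}(x)$ by $2L$ and write it in binary. The right side is then an intersection of $HV$ halfspaces in these bits, with integer weights and thresholds of magnitude $O(dL^2)$.

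The bits are efficiently computable from $x$, and one call supplies the label. A learner for $\mathcal I$ therefore finds an accurate gate in polynomial time. Inequality (8) gives (3), and hence price zero at every level.

**A price below $\Phi$ separates any source.** Suppose an efficient learner has price $\sigma<\Phi(\lambda)$ at some level $\lambda$. By (2), there is $s>0$ with

$$
g=e^{-(1-\lambda)s}-e^{-s}-\sigma>0 .
$$

Put $\Delta_0=g/\{16(1+2s)\}$. Fix a positive constant $\zeta\le\Delta_0/42$, and let $T=\lceil\zeta^{-4}\rceil$.

Take any concept in $\mathcal I$, any distribution $\nu_0$ inside the intersection, and any distribution $\nu_1$ outside it. After a constant coordinate is added, these form a source. Build the trap task from $T$ copies of this source, with $b=\delta=1/2$ and $v=\max(m,2)$.

Choose constants $K$, $\varepsilon$ and $M_0$ such that, for $M\ge M_0$,

$$
\varepsilon':=\varepsilon+2^{-K}+1/M+o_M(1)\le\frac g{4(1+2s)},
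$$

where $o_M(1)$ is the error in (5). The learner's time bound $N$ is polynomial in $n,m,W,H$, whereas $M\ge2^H$. So some $H=O(\log(2nmW))$ gives $M\ge M_0$ and $N\le\zeta^2M$. Proposition 1 then applies.

On this task, $G_0(1)-G_0(K)\ge1/4-2^{-K}$ and $G_0(K)\le1/2+2^{-K}$. Whenever (6) holds, the two lines of (5) give

$$
\lambda-\hat\lambda\le16\Delta+4\varepsilon',\qquad\tfrac12\big\{e^{-(1-\hat\lambda)s}-e^{-s}\big\}\le\tfrac12\sigma+4\Delta+\varepsilon' .
$$

The function $u\mapsto e^{-(1-u)s}$ is increasing and $s$-Lipschitz for $u\le1$. Therefore $g/2\le(1+2s)(4\Delta+\varepsilon')$, and so $\Delta\ge\Delta_0$.

Since (6) holds with probability at least $2/3$, Proposition 1(ii) yields

$$
\mathbb E|\rho_1-\rho_0|\ge\tfrac23\Delta_0-7\zeta\ge\Delta_0/2 .
$$

**From separation to PAC learning.** Now mute all traps. By Proposition 1(i), this changes the run with probability at most $2\zeta^2\le\Delta_0/4$. So $\mathbb E|\rho_1-\rho_0|\ge\Delta_0/4$ in the muted run.

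That run can be simulated from samples of $\nu_0$ and $\nu_1$ alone. The features and base policy do not depend on the concept, and the muted verifier accepts exactly the response $\bot^H$ on ordinary prompts.

Fix a random type $t$ and random coins for the trained policy. Let $f(c)$ indicate that its answer on $(t,c)$ is not $\bot^H$. Given the run, the difference $\nu_1(f=1)-\nu_0(f=1)$ has mean $\rho_1-\rho_0$. Its absolute value therefore has mean at least $\Delta_0/4$.

It follows that, with probability at least $\Delta_0/8$, either $f$ or $1-f$ has accuracy at least $1/2+\Delta_0/16$ under $(\nu_0+\nu_1)/2$.

Now consider an arbitrary input distribution, with class-conditional laws $\nu_0$ and $\nu_1$.

- If a class probability differs from $1/2$ by more than $\Delta_0/32$, a constant hypothesis has advantage $\Delta_0/32$.
- Otherwise both conditional laws can be sampled by rejection, and the distribution is within $\Delta_0/32$ of the balanced one in total variation. The good hypothesis keeps advantage at least $\Delta_0/32$.

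Repeat the simulation a constant number of times, with rejection sampling cut off after polynomially many draws. Use a fresh sample to select among the resulting hypotheses, their complements and the two constants. Under every distribution, with probability at least $2/3$, this gives a polynomial-size circuit with accuracy at least $1/2+\Delta_0/64$, in polynomial time.

By Schapire (1990), a class with such a distribution-free weak learner is PAC learnable in polynomial time. Hence $\mathcal I$ is efficiently learnable.

**The case of LWE.** The source in Appendix A.3 is labeled by a concept in $\mathcal I$ with parameters polynomial in $\ell$. An efficient learner for $\mathcal I$ would predict a fresh uniform bit $i$ from $c\sim\nu_i$ with constant advantage. With uniform samples in place of LWE samples, $c$ is independent of $i$ and no advantage is possible. Such a learner would therefore contradict LWE. $\square$
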